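# Sparsity of Gaussian process machines and leave-one-out sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Kowalczyk showed that the support vectors of an optimal kernel machine are exactly the examples whose removal changes it, and that with a sensitive cost every example is a support vector. We show that sparsity returns when the minimiser is replaced by a draw from the Gaussian process posterior. For every continuous kernel and every smooth, strongly convex cost we construct a machine which samples the posterior up to negligible error, and whose output is unchanged when any set of non-support vectors is deleted. On every sample, its expected number of support vectors is within a squared logarithmic factor of one plus the sum of the leave-one-out total variation distances. No such machine can go essentially below that sum. For a Regularization Network with $l$ examples and $d$ degrees of freedom, about $\sqrt{ld}$ support vectors suffice. In Sobolev regression this order is also necessary for the minimax rate. The construction is not computationally efficient.

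## 1 Introduction

Support vectors do two things. They describe the trained machine, and they make the other examples irrelevant: any number of these can be deleted, and retraining returns the same machine. The second property underlies Vapnik's leave-one-out bound [21] and is now studied as *stable sample compression* [4, 8]. Kowalczyk [10] proved, under genericity assumptions, that the number of support vectors equals the number of examples whose individual removal changes the solution. He also proved that with a sensitive cost, such as the quadratic cost of Regularization Networks (*RN*), this number is the whole sample size. Further obstructions to sparsity were found by Steinwart [18] and by Bartlett and Tewari [2].

Kowalczyk suggested looking at approximate solutions instead. Nyström and inducing point methods [17, 6] now give accurate expansions with roughly as many terms as there are degrees of freedom. Their coefficients still depend on every example, so they recover only the first property. Ullah et al. [20] use randomisation to make a single deletion unlikely to change a machine; see also [7] on the statistical cost of stability. That guarantee deteriorates as deletions accumulate, and it does not identify a small set outside which everything may be deleted.

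In this paper we show that, for Gaussian process machines, the effect of single deletions already determines the size of such a set, up to logarithmic factors (Theorem 2.6). This holds for each sample separately, with no assumption on how it was generated. The main tool is a dimension-free result (Theorem 2.3): a sum of vectors $v_i$ plus standard Gaussian noise can be produced so that example $i$ is a support vector with probability about $\|v_i\|$. For general randomised rules the corresponding statement is false.

Section 2 contains the statements and proofs. Section 3 discusses their scope.

## 2 Main results

A sample $S$ is a set of $l$ examples $(x_i,y_i)\in X\times\mathbb R$, each carrying an index $i$. Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $k$. The optimal machine minimises

$$R_{reg}[f]=\sum_{i\in S}c(x_i,y_i,y_i-f(x_i))+\tfrac12\|f\|_{\mathcal H}^2,$$

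where the regularization constant has been absorbed into $k$.

Fix an orthonormal basis $(\psi_j)$ of $\mathcal H$. Write $f=\sum_j\theta_j\psi_j$, $\phi_i=(\psi_j(x_i))_j$ and $c_i(t)=c(x_i,y_i,y_i-t)$. The *posterior* $\pi_S$ is the law of $\theta$ with density proportional to $\exp(-\sum_i c_i(\langle\phi_i,\theta\rangle))$ relative to independent standard Gaussian coordinates. In finite dimension its Lebesgue density is proportional to $e^{-R_{reg}}$. The *leave-one-out sensitivity* is

$$\mathcal L(S):=\sum_{i\in S}\mathrm{TV}(\pi_S,\pi_{S\setminus i}),$$

where TV is total variation distance. If each posterior is replaced by a point mass at the minimiser, this is Kowalczyk's count.

A *stable machine* receives a sample and an independent random seed. It returns an output $\mathrm{out}(S)$ and a set $\mathrm{SV}(S)\subset S$ of *support vectors*. We require that for every $S$, with probability 1 and with the same seed on both sides,

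$$\mathrm{SV}(S)\subset S'\subset S\quad\Rightarrow\quad \mathrm{out}(S')=\mathrm{out}(S),\quad \mathrm{SV}(S')=\mathrm{SV}(S).\tag{1}$$

In particular, the support vectors and the seed determine the output. Taking $S'=S\setminus i$ gives

$$\mathrm{Prob}[i\in \mathrm{SV}(S)]\ \ge\ \mathrm{TV}\big(\text{law of }\mathrm{out}(S),\ \text{law of }\mathrm{out}(S\setminus i)\big).\tag{2}$$

Two constructions satisfy (1).

* *Selection.* Keep each example according to a rule involving only that example and its own coin, and output the examples kept.
* *Composition.* Run stable machines in turn with fresh seeds, each chosen according to the earlier outputs, and take the union of their supports. Stability follows by induction over the stages.

**Standing assumptions.**

1. $X$ is a compact metric space and $k$ is continuous.
2. The cost is non-negative and $C^2$ in its last argument, with $1/\kappa\le c_i''\le1$. Any other upper bound reduces to 1 by rescaling. For RN, $c_i(t)=(y_i-t)^2/2$ and $\kappa=1$.
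3. An integer $B\ge2$ is known such that the indices are distinct elements of $\{1,\dots,B\}$, $k(x,x)\le B^2$ and $c_i(0)\le B^2$. Hence $l\le B$ and $|c_i'(0)|\le\sqrt2B$.
4. Unless stated otherwise, the sample is fixed and probabilities refer to the seed. Constants $C$ depend only on $\kappa$. In Section 2.1 they are absolute.

### 2.1 Sparse Gaussian sums

The first lemma combines a Poisson race, as in [12], with auxiliary variables of the kind used in Firefly Monte Carlo [11]. The approximation of majority by narrow random DNF formulas [16] is a related one-dimensional phenomenon.

**Lemma 2.1.** *Let $\mu$ be a probability measure on $\mathbb R^p$, and let each example determine a bounded measurable function $s_i\ge0$. There is a stable machine whose output has law proportional to $\exp(\sum_{i\in S}s_i(u))\,\mu(du)$, with $\mathrm{Prob}[i\in\mathrm{SV}(S)]\le\sup s_i$.*

**Proof.** For each set $T$ of indices, let the seed supply an independent Poisson process on $\mathbb R^p\times(0,\infty)$ with intensity $\mu(du)\,dt$. Put $w_T(u)=\prod_{i\in T}(e^{s_i(u)}-1)$, with $w_\emptyset=1$. A point $(u,t)$ of process $T$ *arrives* at time $t/w_T(u)$. Take the first arrival among all $T\subset S$, and return $u$ with support $T$. Deleting examples outside $T$ only removes competitors, so (1) holds.

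Arrivals marked $(T,u)$ occur at rate $w_T(u)\mu(du)$, so the first mark has law proportional to this rate. Since $\sum_{T\subset S}w_T=\exp\sum_i s_i$, the output has the stated law. Given $u$, the probability that $i\in T$ is $1-e^{-s_i(u)}\le s_i(u)$. Q.E.D.

To shift a Gaussian by $\sum_i v_i$ we would like to take $s_i(u)=\langle u,v_i\rangle$. These functions must first be clipped and made non-negative, and clipping can create a large spurious mass far from the mean. A small random set of *guards* will exclude that mass. The use of the Perceptron for counting below follows [23].

**Lemma 2.2.** *Let $e_i$, $i\in S$, be unit vectors with weights $b_i\ge0$, and let $L>0$. Select each $i$ into a set $G$ independently with probability $\min(1,Lb_i)$. With probability at least $1-4Be^{-L^2/104}$, every $w$ with $\max_{j\in G}|\langle w,e_j\rangle|\le1$ satisfies*

$$\sum_{i\in S}b_i\big(|\langle w,e_i\rangle|-2\big)_+\le \frac L2\|w\|^2.$$

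**Proof.** Call $V\subset S$ an *$r$-set* if

$$V=\Big\{i:\ \sum_{j=1}^r\sigma_j(\langle e_{i_j},e_i\rangle+1)>0\Big\}$$

for some indices $i_j\in S$ and signs $\sigma_j$. There are at most $(2B)^r$ such sets. A fixed set of weight $b(V)$ misses $G$ with probability at most $e^{-Lb(V)}$. A union bound over $r\ge1$ shows that, with the stated probability, every $r$-set missing $G$ has weight at most $Lr/104$.

Fix $w$ as in the statement. Suppose that $P=\{i:\langle w,e_i\rangle\ge2\}$ is non-empty, so that $\|w\|\ge2$. The vectors $(e_i,1)$ have squared norm 2. Their inner products with $(2w,-3)$ are at least 1 on $P$ and at most $-1$ on $G$. By Novikoff's theorem [15], the Perceptron separates $P$ from $G$ after

$$r\le2(4\|w\|^2+9)\le13\|w\|^2$$

updates. So $P$ lies in an $r$-set missing $G$, and $b(P)\le L\|w\|^2/8$.

Apply this to $\pm2w/t$ for $t\ge2$. The set $\{i:|\langle w,e_i\rangle|\ge t\}$ then has weight at most $L\|w\|^2/t^2$. Integration over $t\ge2$ gives the claim. Q.E.D.

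**Theorem 2.3.** *Let each example determine a vector $v_i\in\mathbb R^p$, and let $0<\delta<1$. There is a stable machine whose output, for every $S$, is within $\delta$ in total variation of $N(\sum_{i\in S}v_i,I)$, and*

$$\mathrm{Prob}[i\in\mathrm{SV}(S)]\le C\sqrt{\log(B/\delta)}\ \min(1,\|v_i\|).$$

*The constant does not depend on $p$.*

Removing $v_i$ moves this Gaussian by a total variation distance of order $\min(1,\|v_i\|)$. So the bound matches (2) example by example, apart from the square root and the error $\delta$.

**Proof.** Select the examples with $\|v_i\|>1$ and add their vectors at the end. Ignore zero vectors. We may thus assume $0<b_i:=\|v_i\|\le1$. Put $e_i=v_i/b_i$, $v=\sum_iv_i$ and $L=C\sqrt{\log(B/\delta)}$.

*One refinement.* Suppose we are given a centre $m$ with

$$|\langle v-m,e_i\rangle|\le L\qquad\text{for all }i\in S.\tag{3}$$

No bound on $\|v-m\|$ is needed. Select $G$ as in Lemma 2.2, and define

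$$K=\{u:|\langle u,e_j\rangle|\le2L\ \ \forall j\in G\},\qquad E=\{u:|\langle u,e_i\rangle|\le2L\ \ \forall i\in S\}\subset K.$$

The set $E$ is used only in the analysis. Let $[t]$ denote $t$ clipped to $[-10L,10L]$. Apply Lemma 2.1 with $\mu$ equal to $N(-m,I)$ conditioned on $K$, and with

$$s_i(u)=b_i\big([\langle u,e_i\rangle]+10L\big).$$

Output $m+u$. This machine is stable. Example $i$ is a support vector with probability at most $21Lb_i$, whether or not (3) holds.

Let $\gamma=N(v-m,I)$, which is proportional to $e^{\langle u,v\rangle}N(-m,I)$. Given $G$, the density of $u$ relative to $\gamma$ is proportional to

$$\varphi(u)=1_K(u)\exp\sum_ib_i\big([\langle u,e_i\rangle]-\langle u,e_i\rangle\big).$$

On $E$ we have $\varphi=1$, and (3) gives $\gamma(E^c)\le\eta:=2Be^{-L^2/2}$.

Suppose $G$ satisfies the conclusion of Lemma 2.2. For $u\in K$ write $u=u_0+4Lw$, where $u_0$ is the nearest point of $E$. Then $|\langle w,e_j\rangle|\le1$ on $G$, so

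$$\log\varphi(u)\le4L\sum_ib_i(|\langle w,e_i\rangle|-2)_+\le2L^2\|w\|^2=\tfrac18\mathrm{dist}(u,E)^2.$$

Maurey's inequality [13] states that $\int e^{\mathrm{dist}(u,E)^2/4}d\gamma\le1/\gamma(E)$ for a Gaussian with identity covariance. By Cauchy–Schwarz,

$$\int|\varphi-1|\,d\gamma\le\int_{E^c}e^{\mathrm{dist}(u,E)^2/8}d\gamma\le\sqrt{\eta/(1-\eta)}.$$

So under (3) the output is within $\sqrt{\eta/(1-\eta)}+4Be^{-L^2/104}$ of $N(v,I)$.

*Finding the centre.* We recentre repeatedly, as is done in private mean estimation [3]. Let $J=\lceil\log_2B\rceil$. For $j=J,J-1,\dots,0$, apply the refinement to the vectors $2^{-j}v_i$.

At $j=J$ the centre 0 satisfies (3), because $\|2^{-J}v\|\le1$. At each later stage use twice the preceding output. If that output is $2^{-j-1}v+g$ with $g$ standard Gaussian, the new centre differs from $2^{-j}v$ by $2g$. Thus (3) fails with probability at most $2Be^{-L^2/8}$, in any dimension.

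The errors of all stages add up to at most $\delta$ when the constant in $L$ is large. The support probabilities add up to at most $21Lb_i\sum_j2^{-j}\le42Lb_i$. Q.E.D.

### 2.2 Leave-one-out sensitivity

We first reduce to finite dimension. Replace each $\phi_i$ by its first $p$ coordinates. The remaining coordinates of $\theta$ are then independent Gaussians, which the seed can supply.

By Dini's theorem, $\sum_{j>p}\psi_j(x)^2\to0$ uniformly in $x$. Since the costs are non-negative and $|c_i'(t)|\le\sqrt2B+|t|$, the unnormalised posterior densities converge in $L^1$ of the prior, uniformly in $S$. By Jensen's inequality their integrals are bounded below in terms of $B$. We can therefore fix $p$ so that every posterior moves by at most $B^{-2}/10$, and $\mathcal L(S)$ by at most 1. For the rest of this section $\theta\in\mathbb R^p$.

Let $\bar\theta$ be the mean of $\pi_S$, and put

$$H=I+\sum_i\phi_i\phi_i^\top,\qquad h_i=\phi_i^\top H^{-1}\phi_i\le1,\qquad d=\sum_ih_i,\qquad r_i=c_i'(\langle\phi_i,\bar\theta\rangle).$$

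The $h_i$ are the leverages and $d$ is the number of degrees of freedom. The Hessian of $R_{reg}$ lies between $H/\kappa$ and $H$.

**Lemma 2.4.** $\displaystyle W:=d+\sum_i\min(1,\sqrt{h_i}\,|r_i|)\le C\mathcal L(S)$.

**Proof.** Fix $i$ with $h_i>0$. Under $\pi_S$, the variable $s=\langle\phi_i,\theta-\bar\theta\rangle/\sqrt{h_i}$ is a unit projection of $H^{1/2}(\theta-\bar\theta)$. The potential of that vector has Hessian between $I/\kappa$ and $I$. So $s$ has a density $e^{-\chi}$ with $1/\kappa\le\chi''\le1$. The lower bound is the preservation of strong log-concavity by marginals [5]. The upper bound holds because $\chi''$ is a conditional mean of a second derivative minus a conditional variance.

Since $\mathbf E\chi'(s)=0$, we have $|\chi'(0)|\le\mathbf E|s|\le\sqrt\kappa$. Normalisation and the bounds on $\chi''$ then give $e^{-\chi}\ge1/C$ on $[-1,1]$.

The density of $\pi_{S\setminus i}$ relative to $\pi_S$ is $e^{g(s)}$, where $g'(0)=\sqrt{h_i}r_i$ and $g''\ge h_i/\kappa$. On one of the intervals $\pm[1/2,1]$ we therefore have

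$$|g'|\ge a:=\sqrt{h_i}|r_i|+h_i/(2\kappa).$$

Hence $|g|\ge a/8$ on a subset of that interval of length at least $1/4$. It follows that

$$\mathrm{TV}(\pi_S,\pi_{S\setminus i})=\tfrac12\mathbf E|e^{g(s)}-1|\ge\tfrac14\mathbf E\min(1,|g(s)|)\ge\min(1,a)/C.$$

Sum over $i$. Q.E.D.

Next we approximate $H$. The method is the iterated leverage sampling of [9], which turns out to be stable.

**Lemma 2.5.** *There is a stable machine with $\mathbf E|\mathrm{SV}(S)|\le Cd\log^2B+1$ which outputs a matrix $A\succeq I$, with $A-I$ of rank at most $B$, such that the following holds. The event $\mathcal A=\{\frac34H\preceq A\preceq\frac54H\}$ has probability at least $1-B^{-2}/10$, and $\mathbf E[1_{\mathcal A}\,\mathrm{tr}(I-A^{-1})]\le\frac43d$.*

**Proof.** Put $H_j=I+2^{-j}\sum_i\phi_i\phi_i^\top$. Start from $A_J=I$ at $J=\lceil\log_2(4B^3)\rceil$. For $j=J-1,\dots,0$, select example $i$ with probability

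$$p_i=\min\big(1,\ C\log B\cdot2^{-j}\phi_i^\top A_{j+1}^{-1}\phi_i\big),$$

and set $A_j=I+2^{-j}\sum_{\text{selected}}\phi_i\phi_i^\top/p_i$. Output $A=A_0$.

Suppose $\frac34H_{j+1}\preceq A_{j+1}\preceq\frac54H_{j+1}$, as holds at the start. Then $\frac38H_j\preceq A_{j+1}\preceq\frac54H_j$, so $\sum_ip_i\le Cd\log B$.

The matrix $H_j^{-1/2}(A_j-H_j)H_j^{-1/2}$ is a sum of independent centred matrices acting on a space of dimension at most $B$. Their norms, and the norm of their total variance, are at most $\epsilon=2/(C\log B)$. The matrix Bernstein inequality [19] bounds the probability that the sum has norm above $1/4$ by $2Be^{-1/(35\epsilon)}$. Induction and a union bound give the claims on $\mathcal A$ and on the support.

On $\mathcal A$, we have $\mathrm{tr}(I-A^{-1})\le\frac43\sum_{\text{selected}}h_i/p_i$, with the sum taken over the last stage. That sum has mean $d$. Q.E.D.

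**Theorem 2.6.** *There is a stable machine such that, for every sample $S$,*

$$\mathrm{TV}(\text{law of }\mathrm{out}(S),\pi_S)\le B^{-2}\tag{4}$$

*and*

$$\mathbf E|\mathrm{SV}(S)|\le C\log^2B\cdot(\mathcal L(S)+1).$$

*Every stable machine satisfying (4) for all samples has $\mathbf E|\mathrm{SV}(S)|\ge\mathcal L(S)-2/B$.*

**Proof.** The last claim follows by summing (2).

For the construction we simulate Langevin dynamics. Paying for each time step separately would be too expensive. Instead we apply Theorem 2.3 to whole trajectories, and let the noise it adds be the driving noise of the dynamics. The trajectory is found by Picard iteration, as in parallel sampling [1].

*Step 1: a contraction.* Run Lemma 2.5 and condition on an outcome in $\mathcal A$. Its failure contributes at most 1 to the expected support.

Use coordinates $w=A^{1/2}\theta$, and put $a_i=A^{-1/2}\phi_i$. Then $\|a_i\|^2\le\frac43h_i$ and $\sum_ia_ia_i^\top\preceq\frac43I$. The posterior has a potential $V$ with $\alpha I\preceq\nabla^2V\preceq\frac43I$, where $\alpha=4/(5\kappa)$. So

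$$F(w):=w-\nabla V(w)=(I-A^{-1})w-\sum_ia_i\,c_i'(\langle a_i,w\rangle)\tag{5}$$

is Lipschitz with constant $q=1-1/(2\kappa)$.

Define $M=I-A^{-1}+\sum_ia_ia_i^\top$, the seminorm $|\zeta|=(\zeta^\top M\zeta)^{1/2}$, and $D=1+\mathrm{tr}\,M$. Then $D\le CB$ and $\mathbf E[1_{\mathcal A}D]\le1+3d$. From (5),

$$\|F(w+\zeta)-F(w)\|\le2|\zeta|,\qquad |\zeta|\le2\|\zeta\|.\tag{6}$$

The posterior mean $\bar w$ equals the posterior mean of $F(w)$. The posterior covariance is at most $I/\alpha$ [5]. Hence (6) gives

$$\|F(\bar w)-\bar w\|\le C\sqrt D.\tag{7}$$

Since $\|F(0)\|\le2B^2$ and $F$ is a contraction, also $\|\bar w\|\le C(B^2+\sqrt D)$.

To *release* $\sum_iv_i$ at noise level $\epsilon$, apply Theorem 2.3 to the vectors $v_i/\epsilon$ and multiply the output by $\epsilon$. Call $\sum_i\min(1,\|v_i\|/\epsilon)$ the *load* of the release. The first term of (5) is computed from earlier outputs, so only the sum needs to be released.

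We shall make $2N+1$ releases, where $N=\lceil C\log B\rceil$, each with $\delta=B^{-2}/(10(2N+1))$. Each contributes at most $C\sqrt{\log B}$ times its expected load to the expected support. We analyse the ideal process, in which every release adds exactly Gaussian noise, independent of the past. This changes the joint law of the outputs by at most $B^{-2}/10$, and each expected load by at most 1.

*Step 2: a warm start.* Let $\omega=(1+q)/2$ and $\epsilon_j=\omega^{j-N}$, with $N$ so large that $\epsilon_0\ge B^2$. Starting from $w_0=0$, use releases to compute

$$w_j=F(w_{j-1})+\epsilon_jg_j,\qquad j=1,\dots,N,$$

where the $g_j$ are standard Gaussian. Let $E_j$ be the root mean square of $\|F(w_j)-\bar w\|$. By (6) and (7),

$$E_j\le qE_{j-1}+C\epsilon_j\sqrt D,\qquad E_0\le C\epsilon_0\sqrt D.$$

As $q<\omega$, we get $E_j\le C\epsilon_j\sqrt D$. The root mean square of $|w_j-\bar w|$ then obeys a bound of the same form.

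Now $|c_i'(\langle a_i,w\rangle)|\le|r_i|+|\langle a_i,w-\bar w\rangle|$ and $\epsilon_j\ge1$. By Cauchy–Schwarz, the load of step $j$ is at most

$$CW+\sqrt D\,|w_{j-1}-\bar w|/\epsilon_j.\tag{8}$$

Its mean is at most $C(W+D)$.

*Step 3: the trajectory.* Put $T=\lceil C\log B\rceil$. Let $\tau\le1$ be a small step size, chosen in Step 4, with $T/\tau$ an integer. For paths write

$$\|Y\|^2=\tau\sum_{t<T/\tau}\|Y_t\|^2,\qquad |Y|^2=\tau\sum_{t<T/\tau}|Y_t|^2.$$

The map $F$ acts on paths separately at each time. A standard Gaussian $\Xi$ for the path norm has independent entries $\Xi_t\sim N(0,I/\tau)$.

Let $\mathcal G(Y)$ be the path $Z$ given by $Z_0=w_N$ and $Z_{t+1}=(1-\tau)Z_t+\tau Y_t$. The linear part $\Gamma$ of $\mathcal G$ is a convolution with non-negative weights of total mass at most 1. It therefore increases neither $\|\cdot\|$ nor $|\cdot|$. Each $(\Gamma\Xi)_t$ has covariance at most $I$, so $\mathbf E|\Gamma\Xi|^2\le TD$.

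Choose $\eta_j=\eta_0\omega^j$ with $\sum_{j=0}^N\eta_j^2=2$; then $1/C\le\eta_0\le\sqrt2$. Let $Z^0$ be the constant path $w_N$. In round 0 release $F(Z^0)$ at level $\eta_0$. In round $j=1,\dots,N$ release the *difference* $F(Z^j)-F(Z^{j-1})$ at level $\eta_j$. After each round, apply $\mathcal G$ to the sum of the path releases made so far. The sum telescopes, giving

$$Z^{j+1}=\mathcal G\Big(F(Z^j)+\sum_{m\le j}\eta_m\Xi^m\Big).\tag{9}$$

Let $\Delta_j$ be the root mean square of $\|F(Z^{j+1})-F(Z^j)\|$. We have

$$Z^1-Z^0=\Gamma(F(Z^0)-Z^0)+\eta_0\Gamma\Xi^0.$$

By Step 2 and (6), both $\Delta_0$ and the root mean square of $|Z^1-Z^0|$ are at most $C\sqrt{TD}$. For $j\ge1$,

$$Z^{j+1}-Z^j=\Gamma\big(F(Z^j)-F(Z^{j-1})\big)+\eta_j\Gamma\Xi^j.$$

Use the Lipschitz constant $q$ for the first term and (6) for the second. This gives

$$\Delta_j\le q\Delta_{j-1}+2\eta_j\sqrt{TD}.$$

Consequently $\Delta_j$ and the root mean square of $|Z^{j+1}-Z^j|$ are at most $C\eta_j\sqrt{TD}$.

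As in (8), round 0 has expected load at most $C\sqrt T(W+D)$. For $j\ge1$, the bound $c_i''\le1$ and Cauchy–Schwarz bound the load by $\sqrt D\,|Z^j-Z^{j-1}|/\eta_j$. Its mean is at most $C\sqrt TD$.

Adding all stages and averaging over $A$, the expected support is at most

$$Cd\log^2B+C\sqrt{\log B}\;N\sqrt T\,(W+1)\le C\log^2B\cdot(W+1).$$

Lemma 2.4 gives the stated bound.

*Step 4: the output law.* Output $A^{-1/2}$ times the endpoint of $Z^{N+1}$. By (9),

$$Z^{N+1}_{t+1}=(1-\tau)Z^{N+1}_t+\tau F(Z^N_t)+\sqrt{2\tau}\,\xi_t.$$

Here $\xi_t$ is standard Gaussian, independent of $w_N$ and of all the noises at times before $t$. Those variables determine $Z^N_t$ and $Z^{N+1}_t$.

If $F(Z^N_t)$ is replaced by $F(Z^{N+1}_t)$, this is the unadjusted Langevin algorithm for $V$, started at $w_N$. By the chain rule and convexity of relative entropy, the KL divergence from our path law to its path law is at most $\Delta_N^2/4$.

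For that algorithm, with a potential satisfying $\alpha I\preceq\nabla^2V\preceq\beta I$ and a step $\tau\le\alpha/(4\beta^2)$, Vempala and Wibisono [22] prove

$$\mathrm{KL}_T\le e^{-\alpha T}\mathrm{KL}_0+8\tau p\beta^2/\alpha.$$

Here $\mathrm{KL}_0$ and $\mathrm{KL}_T$ are the divergences of the initial and final laws from the target, and we take $\beta=4/3$.

Given $w_{N-1}$, the starting point has law $N(F(w_{N-1}),I)$. The gradient of its log density ratio to the target is $F(w_{N-1})-F(w)$. Convexity and the logarithmic Sobolev inequality for $\alpha$-strongly log-concave laws give

$$\mathrm{KL}_0\le\frac1{2\alpha}\mathbf E\|F(w_{N-1})-F(w_N)\|^2\le CD\le CB.$$

Choose the constants in $T$ and $N$ large, and then choose $\tau$ small in terms of $p$, $B$ and $\kappa$. The support bound involves neither $p$ nor $\tau$. By Pinsker's inequality, each of the last two errors is at most $B^{-2}/10$. Together with the three earlier errors this gives (4). Q.E.D.

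### 2.3 Regularization Networks

For the quadratic cost, the posterior mean is the RN solution. The $|r_i|$ are its absolute residuals, and the $h_i$ are the diagonal entries of $\mathbf K(\mathbf K+I)^{-1}$, where $\mathbf K$ is the Gram matrix. A posterior draw differs from the RN solution by $d/l$ in expected mean square over the sample.

**Corollary 2.7.** *For RN with any kernel, the machine of Theorem 2.6 satisfies*

$$\mathbf E|\mathrm{SV}(S)|\le C\log^2B\cdot\Big(\sqrt{d\textstyle\sum_ir_i^2}+d+1\Big),\qquad\text{where }\sum_ir_i^2\le\sum_iy_i^2.$$

**Proof.** The ratio of $\pi_S$ to $\pi_{S\setminus i}$ depends only on $f(x_i)$. This variable is Gaussian under both laws, with variances $h_i$ and $h_i/(1-h_i)$ and means differing by $h_i|r_i|/(1-h_i)$. For $h_i\le1/2$ the KL divergence is therefore at most $h_i^2+h_ir_i^2$. So in all cases the total variation distance is at most $\sqrt{h_i}|r_i|+2h_i$. Sum and apply Cauchy–Schwarz. The residual bound follows by comparing the RN solution with $f=0$. Q.E.D.

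The order $\sqrt{ld}$ cannot be improved by abandoning the posterior. Let $\mathcal F$ be the unit ball of the Sobolev space of integer order $\nu>n/2$ on the $n$-dimensional torus. Let the examples be iid, with $x_i$ uniform and $y_i=f(x_i)+\xi_i$, where $f\in\mathcal F$ and the noise is independent standard Gaussian. The minimax squared $L^2$ risk has order $l^{-2\nu/(2\nu+n)}$. In the next theorem expectations include the sample, and constants may depend on $\nu$ and $n$.

**Theorem 2.8.** *A stable machine attains risk $O(l^{-2\nu/(2\nu+n)})$, uniformly over $\mathcal F$, with*

$$O\big(l^{(\nu+n)/(2\nu+n)}\log^2l\big)$$

*expected support vectors. Every stable machine with that order of risk has $\Omega(l^{(\nu+n)/(2\nu+n)})$ expected support vectors for some $f\in\mathcal F$.*

**Proof.** *Upper bound.* Multiply the Sobolev kernel by $l^{-n/(2\nu+n)}$, so that $k(x,x)\le1$ for large $l$. Let $\mu_j$ be the eigenvalues of its integral operator. Then both $\|f\|_{\mathcal H}^2$ and $\bar d=\sum_jl\mu_j/(1+l\mu_j)$ are $O(l^{n/(2\nu+n)})$. By concavity, $\mathbf Ed\le\bar d$.

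We bound the risk by the exchangeability argument of [14]. Let $\theta$ be the coefficients of $f$, let $\phi$ be the feature vector of a fresh input, and put $H_+=H+\phi\phi^\top$. Given the inputs, a posterior draw has bias $-\phi^\top H^{-1}\theta$ and variance at most $2\phi^\top H^{-1}\phi$ at that input. Also

$$H^{-1}\phi=(1+\phi^\top H^{-1}\phi)H_+^{-1}\phi,$$

and the scalar factor is at most 2. Average over the $l+1$ inputs and use $(H_+-I)H_+^{-2}\preceq I/4$. The risk is then at most $(\|f\|_{\mathcal H}^2+4\bar d)/l$.

Apply Theorem 2.6 with $B=l$. Discard any example with $|y_i|>l$, which occurs with negligible probability. Clip the output at the uniform bound of $\mathcal F$, so that the error in (4) adds only $O(l^{-2})$ to the risk. Corollary 2.7 gives the support bound.

*Lower bound.* Divide the torus into $J=m^n$ cubes. Put in cube $j$ a rescaled copy $b_j$ of a fixed smooth bump with values in $[0,1]$. If $a$ is a small constant multiple of $m^{-\nu}$, then $f_u=a\sum_ju_jb_j\in\mathcal F$ for all $u\in[-1,1]^J$. Draw $u$ uniformly from this cube.

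For an output $\hat f$, let $\hat u_j$ be $\langle\hat f,b_j\rangle/(a\|b_j\|^2)$ clipped to $[-1,1]$. Take $m$ to be a sufficiently small constant multiple of $l^{1/(2\nu+n)}$. The assumed risk then gives

$$J^{-1}\sum_j\mathbf E(\hat u_j-u_j)^2\le\tfrac1{144},\qquad\text{hence}\qquad J^{-1}\sum_j\mathbf Eu_j\hat u_j\ge\tfrac13-\tfrac1{12}=\tfrac14.$$

Put $g_j(u)=\mathbf E_u\hat u_j$. Integration by parts gives $\mathbf Eu_jg_j=\frac12\mathbf E(1-u_j^2)\partial_jg_j$. So $J^{-1}\sum_j\mathbf E|\partial_jg_j|\ge1/2$. Differentiating the likelihood gives

$$\partial_jg_j=a\sum_i\mathbf E_u[\hat u_j\,b_j(x_i)\,\xi_i].$$

Split $\xi_i$ into its parts with $|\xi_i|\le t$ and $|\xi_i|>t$. Both have mean zero. In the first part we may subtract from $\hat u_j$ its value on $S\setminus i$, which is independent of example $i$. The difference is at most 2, and vanishes unless $i$ is a support vector. For the second part, apply Cauchy–Schwarz to the whole sum over $i$.

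If $s$ bounds the expected support over $\mathcal F$, we obtain

$$\tfrac12\le\frac{2ats}J+a\sqrt{l/J}\,\big(\mathbf E[\xi^2;|\xi|>t]\big)^{1/2}.$$

The factor $a\sqrt{l/J}$ is bounded in $l$, so a large constant $t$ makes the last term at most $1/4$. Thus $s\ge J/(8at)$, which has the stated order. Q.E.D.

## 3 Brief Discussion of Results

**Some structure is essential.** For arbitrary randomised rules, small leave-one-out sensitivity does not imply sparsity. Take a binary code of length $l$, distance at least $l/4$ and exponential size, and split it into two classes. View a word $y$ as the sample $\{(i,y_i)\}$. Let $\rho(S)$ be the least number of examples of a first-class word that are missing from $S$. Output 1 with probability $\min(1,4\rho(S)/l)$. This rule has sensitivity at most 4 and identifies the class of every codeword.

Suppose a stable machine reproduces the rule to within $1/8$, with expected support at most $s$. Then some seed is correct, with support at most $8s$, on three quarters of the code. On these words the support is the only $T\subset S$ of size at most $8s$ such that $\mathrm{SV}(T\cup T')=T$ for all $T'\subset S$ of size at most $8s$. So the answers are determined by a table of the machine's behaviour on samples of size at most $16s$.

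If $s/l$ is a small constant, the table has far fewer bits than the code has words. By Hoeffding's inequality and a union bound, some split is predicted this well by no table. For that split, $s=\Omega(l)$.

**The logarithmic factors.** The square root in Theorem 2.3 is necessary. Take $B$ scalars $v_i=B^{-3/4}$, with sum $v=B^{1/4}$, and $\delta=B^{-2}$. Suppose the expected support is $s\le B/8$. With probability at least $1/5$, the output exceeds $v$ and the support has size at most $4s$.

Now delete $\lceil2B\sqrt{\log B}/v\rceil$ random examples. Such a support survives with probability at least $\exp(-Cs\sqrt{\log B}/v)$. But the new output may exceed $v$ with probability at most $2B^{-2}$. Hence $s\ge v\sqrt{\log B}/C$ for large $B$. We do not know the best power of the logarithm in Theorem 2.6.

**Other cost functions.** The logistic cost becomes strongly convex if it is continued quadratically outside a fixed interval. This only increases the cost, so it moves the posterior by at most the probability that some $f(x_i)$ leaves that interval. Theorem 2.6 applies to the modified cost. The hinge cost and hard margins are not covered.

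**Computation.** The race in Lemma 2.1 ranges over all subsets of the sample. The output is determined by the support vectors and the seed, but it is not a finite kernel expansion. The results therefore concern how few examples a machine must depend on, and not its training or evaluation time. Whether Theorem 2.3 has a polynomial time version is open.

**Application to deletion of data.** Once the machine is trained, all examples outside its support can be erased. They may be removed in any order, even one chosen after inspecting the machine. Retraining with the same seed returns exactly the same function.

## References

[1] N. Anari, S. Chewi and T.-D. Vuong. Fast parallel sampling under isoperimetry. *COLT*, 2024.

[2] P. Bartlett and A. Tewari. Sparseness vs estimating conditional probabilities: some asymptotic results. *JMLR*, 8, 2007.

[3] S. Biswas, Y. Dong, G. Kamath and J. Ullman. CoinPress: practical private mean and covariance estimation. *NeurIPS*, 2020.

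[4] O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

[5] H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Functional Analysis*, 22, 1976.

[6] D. Burt, C. Rasmussen and M. van der Wilk. Convergence of sparse variational inference in Gaussian processes regression. *JMLR*, 21, 2020.

[7] A. Chakraborty, Y. Luo and R. F. Barber. Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701, 2026.

[8] S. Hanneke and A. Kontorovich. Stable sample compression schemes: new applications and an optimal SVM margin bound. *ALT*, 2021.

[9] M. Kapralov, Y. T. Lee, C. Musco, C. Musco and A. Sidford. Single pass spectral sparsification in dynamic streams. *FOCS*, 2014.

[10] A. Kowalczyk. Sparsity of data representation of optimal kernel machine and leave-one-out estimator. *NIPS*, 2000.

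[11] D. Maclaurin and R. Adams. Firefly Monte Carlo: exact MCMC with subsets of data. *UAI*, 2014.

[12] C. Maddison, D. Tarlow and T. Minka. A\* sampling. *NIPS*, 2014.

[13] B. Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1, 1991.

[14] J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*, 360, 2022.

[15] A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[16] R. O'Donnell and K. Wimmer. Approximation by DNF: examples and counterexamples. *ICALP*, 2007.

[17] A. Rudi, R. Camoriano and L. Rosasco. Less is more: Nyström computational regularization. *NIPS*, 2015.

[18] I. Steinwart. Sparseness of support vector machines. *JMLR*, 4, 2003.

[19] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

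[20] E. Ullah, T. Mai, A. Rao, R. Rossi and R. Arora. Machine unlearning via algorithmic stability. *COLT*, 2021.

[21] V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

[22] S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*, 2019.

[23] T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2, 2002.
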